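# Hypothesis testing in multivariate data with hidden nested subclasses: Detection limits and valid tests without clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subclasses nested within experimental conditions inflate multivariate measures of class separation. Block permutation corrects for this, but only if it is known which trials belong together. We determine what can be achieved when only the size of the subclasses is known. Consider the Gaussian multilevel model with $d$ features, $K$ subclasses of $N$ trials per class, and subclass and trial variances bounded by $\sigma_S^2$ and $\sigma_W^2$. With known subclasses, the smallest detectable squared distance between class centroids is of order $(\sqrt d/K)(\sigma_S^2+\sigma_W^2/N)$. We prove that with hidden subclasses it is of order $(\sqrt d/K)(\sigma_S^2+\sigma_W^2/\sqrt N)$, provided that $N\ge5\log(KN)$ and $\sigma_S^2\ge\sigma_W^2/\sqrt{Nd}$. We also give the rate for smaller $\sigma_S^2$. The loss is caused by subclasses that are too weak for any method to detect, yet strong enough to produce false positives. A fast test that uses the variance bounds attains the optimal rate without clustering. A second, computationally expensive test has finite-sample validity whenever the subclasses are exchangeable. For spherical Gaussian data with $d\ge KN$, $N\ge5\log(KN)$ and enough subclasses to permute, it is optimal among such tests up to a factor of order $\sqrt{\log K}$.

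## Author summary

Trials often share a stimulus, a session or another source of similarity that nobody recorded. A classifier can mistake such groups for a difference between conditions. One might search for the groups first and correct for those that are found. We show that this strategy can fail, because harmful groups can be invisible. Valid testing is nevertheless possible, since the groups make the covariances of the conditions differ as well as their means. In the standard Gaussian model, and unless the groups are very small, the worst-case price of not knowing them is that $N$ repetitions suppress noise only as well as $\sqrt N$ repetitions otherwise would.

## Introduction

Multivariate pattern analysis (MVPA) is widely used to test whether two experimental conditions differ. Jamalabadi et al. [1] showed that subclasses nested within the conditions raise classification rates above chance even when the null hypothesis is true. This is a multivariate form of pseudoreplication [2], and their remedy is to permute whole subclasses [3]. They identified the need to know the subclasses as an important limitation, and suggested that clustering might reveal hidden ones. This leaves open whether clustering can make a test valid, and how much sensitivity must be lost when the subclasses are unknown.

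Unknown dependence has been studied in several related settings. Resampled statistics remain valid without knowledge of the dependence structure, at slower rates of convergence [4, 5]. Clusters can be recovered from long panels [6], whereas a single large cluster rules out consistent inference on a mean [7]. Garg et al. [8] proved that discarding source labels can make sublinear testing of discrete distributions impossible. Hang et al. [9] obtained optimal rates for bounded kernel features when a hidden pairing links the two samples. Thresholds for detecting Gaussian clusters are known for a fixed number of clusters and a dimension proportional to the sample size [10]. To our knowledge, the detection limit for a class difference under hidden nested subclasses has not been determined.

We use the multilevel model of [1], with general covariance matrices. Classes A and B each contain $K\ge2$ subclasses of $N\ge2$ trials, so that each class has $n=KN$ trials. Trial $i$, from class $c(i)$ and subclass $k(i)$, is

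$$x_i=\mu_{c(i)}+S_{k(i)}+e_i\in\mathbb R^d. \tag{1}$$

The $2K$ subclass effects $S_k\sim\mathcal N(0,\Sigma_S)$ and the errors $e_i\sim\mathcal N(0,\Sigma_W)$ are independent. The covariances are unknown, with eigenvalues at most $\sigma_S^2$ and $\sigma_W^2>0$. We call the model spherical if both are multiples of the identity. The null hypothesis is that $\delta=\mu_A-\mu_B$ is zero. Class labels are observed, but the allocation $k(\cdot)$ is hidden.

In the present paper, we first show that, for $N\ge5\log n$, weak subclasses can imitate a class effect almost perfectly. We then derive the detection limit and describe two tests that do not identify the subclasses.

## Results

Throughout, $\alpha$ is the significance level and $1-\beta>\alpha$ the required power. The letters $C$ and $c$, and the symbols $\lesssim$ and $\asymp$, refer to positive constants that depend only on $\alpha$ and $\beta$. We write

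$$u=\sqrt d\left(\sigma_S^2+\frac{\sigma_W^2}{N}\right),\qquad w=\sigma_W^2\sqrt{\frac dN},\qquad \tau=\operatorname{tr}\Sigma_S .$$

### Practical example: Very weak subclasses can be harmful

Split each class into two halves, and let $\hat\delta_h$ be the difference between the class means in half $h$. Let $T_1$ be the average of $\langle\hat\delta_1,\hat\delta_2\rangle$ over all splits. This is the statistic of Chen and Qin [11]. It also equals the average held-out difference between the classes in the decision values of a nearest-centroid classifier.

For independent features with unit variance and no subclasses, the null standard deviation of $T_1$ is about $\sqrt{8d}/n$. Subclasses with $\Sigma_S=\sigma_S^2I$ raise its mean by $2d\sigma_S^2(N-1)/(n-1)$, which is about $(N-1)\sigma_S^2\sqrt{d/2}$ standard deviations. Take $K=10$, $N=30$ and $d=128{,}000$, as in the second EEG example of [1]. With independent features, an intraclass correlation of only $0.0005$ would shift the statistic by about $3.7$ standard deviations.

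### Theory 1: Hidden subclasses can imitate a class effect

For $0<r<1$, consider two ways of generating a data set.

- Under $P_0$ there are subclasses but no class effect. Both centroids are zero, $\Sigma_S=\frac{rK}{K-1}I$, $\Sigma_W=(1-r)I$, and the allocation within each class is uniformly random.
- Under $P_1$ there is a class effect but no subclass effect. Here $\Sigma_S=0$, $\Sigma_W=I$, and the two centroids are drawn independently from $\mathcal N(0,\frac r{K-1}I)$.

**Theorem 1:** If $N\ge5\log n$, the total variation distance between $P_0$ and $P_1$ is at most $C(Ndr^2)^{1/4}$, where $C$ is an absolute constant.

Proof: see Materials and methods, Appendix A.

Subclasses are therefore undetectable when $r\ll1/\sqrt{Nd}$, whereas they distort trial-wise inference as soon as $r\gg1/(N\sqrt d)$. Between these values, no preliminary search can protect the analysis.

**Corollary 1:** Let $N\to\infty$ with $N\ge5\log n$, and let $r=N^{-3/4}d^{-1/2}$. Call data subclass-free if $\Sigma_S=0$ and $\Sigma_W=I$.

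(a) A check for subclasses with false alarm rate at most $\alpha$ on subclass-free data, whatever the centroids, raises an alarm under $P_0$ with probability at most $\alpha+o(1)$.

(b) A procedure with power at least $1-\beta$ on all subclass-free data with $\|\delta\|^2\ge N^{1/8}\sqrt d/n$ has false positive rate at least $1-\beta-o(1)$ under $P_0$.

Proof: see Materials and methods, Appendix A.

The effects in (b) are well within reach of the trial-wise test based on $T_1$. Suppose one runs a calibrated search for clusters and falls back on that test when none are found. The false positive rate under $P_0$ is then at least $1-\alpha-o(1)$.

### Theory 2: The detection limit

Let $\Delta_{\rm hidden}$ be the infimum of all $\Delta$ for which some test has level $\alpha$ whenever $\delta=0$, and power $1-\beta$ whenever $\|\delta\|^2\ge\Delta$. Both requirements must hold for all centroids, allocations and covariances in model (1). The test may use $K$, $N$, $\sigma_S$ and $\sigma_W$. Define $\Delta_{\rm known}$ in the same way for tests that are also given the allocation.

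**Theorem 2:** For all $d\ge1$ and $K,N\ge2$, we have $\Delta_{\rm known}\asymp u/K$. If $N\ge5\log n$, then

$$\Delta_{\rm hidden}\asymp\frac{u+\min(d\sigma_S^2,\,w)}{K}. \tag{2}$$

The upper bound in (2) holds without this condition. In particular, if $N\ge5\log n$ and $\sigma_S^2\ge\sigma_W^2/\sqrt{Nd}$, then

$$\Delta_{\rm known}\asymp\frac{\sqrt d}{K}\left(\sigma_S^2+\frac{\sigma_W^2}{N}\right),\qquad \Delta_{\rm hidden}\asymp\frac{\sqrt d}{K}\left(\sigma_S^2+\frac{\sigma_W^2}{\sqrt N}\right). \tag{3}$$

Proof: see Materials and methods, Appendix C.

The rate for known subclasses is classical [12], and the new result is (2). According to (3), the effective sample size for trial noise drops from $n$ to $\sqrt{nK}$, the geometric mean of the numbers of trials and subclasses. The dependence on dimension remains $\sqrt d$, although the bias itself grows like $d$.

### Application 1: Estimating the bias from the covariances

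Subclasses that separate the class means also separate the class covariances, whereas a shift of the centroids does not. Let $D_h$ be the difference between the sample covariance matrices of the two classes in half $h$. Let $T_2$ be the average of $\operatorname{tr}(D_1D_2)$ over all splits, which is the statistic of Li and Chen [13]. Both $T_1$ and $T_2$ can be computed from the inner products between trials in $O(n^2d)$ operations.

The bias of $T_1$ is proportional to $\tau$, and the leading term in the mean of $T_2$ is proportional to $\tau^2$. We therefore estimate the bias by

$$\hat b=\sqrt{\left(\kappa^2T_2+C_1w^2/K^2\right)_+},\qquad \kappa^2=\frac{2(N-1)(n-3)}{(n-1)(n-N)}. \tag{4}$$

**Theorem 3:** There are constants $C_1,C_2,C_3$, depending only on $\alpha$ and $\beta$, such that the test that rejects when $T_1>\hat b+C_2u/K$ has the following properties.

(a) It has level $\alpha$ in model (1). This remains true if the $n$ trials of each class form any number of subclasses with unequal sizes of at most $N$.

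(b) In model (1) with equal sizes, it has power at least $1-\beta$ whenever

$$K\|\delta\|^2\ge C_3\left(u+\min(w,\,w^2/\tau)\right).$$

Proof: see Materials and methods, Appendix B.

Part (b) shows that the loss is confined to weak subclasses. If $\Sigma_S=\sigma_S^2I$ and $\sigma_S^2/\sigma_W^2\ge\min(d^{-1/2},d^{-1/4}N^{-1/2})$, then $w^2/\tau\le u$. The test then attains the rate for known subclasses.

### Application 2: A permutation test without distributional assumptions

A candidate grouping divides each class into $K$ groups of $N$ trials. For each candidate, consider all $\binom{2K}{K}$ ways of assigning $K$ of the $2K$ groups to class A. Its p-value is the fraction of assignments whose distance between class means is at least the observed one. Let $p^*$ be the largest p-value over all candidates.

Maximizing a p-value over a nuisance parameter is a standard device [14]. What needs proof is that a maximum over so many groupings leaves any power. We use all assignments rather than only the half-and-half relabelings of [1], because the latter do not form a group and can exceed the nominal level [15].

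**Theorem 4:** Reject when $p^*\le\alpha$.

(a) The test has level $\alpha$ whenever the $2K$ true subclasses, regarded as $N\times d$ arrays, are exchangeable. Their distribution and the dependence within them are arbitrary.

(b) In model (1), suppose that $\binom{2K}{K}\ge4/\alpha$, $d\ge K$ and $\tau\ge K\|\Sigma_S\|$, where $\|\cdot\|$ is the operator norm. The last condition follows from $d\ge K$ for spherical data. The test has power at least $1-\beta$ whenever

$$K\|\delta\|^2\ge C\left((u+w)\sqrt{\log K}+\sigma_W^2\log K\right). \tag{5}$$

(c) If $N\ge5\log n$, no test with property (a) has power $1-\beta$ against all spherical alternatives with $K\|\delta\|^2\ge c(u+w)$.

Proof: see Materials and methods, Appendix D.

For $\alpha=0.05$, the first condition in (b) means $K\ge5$. If $d\ge n$, the last term in (5) is dominated by the first, so (b) and (c) differ by a factor of order $\sqrt{\log K}$. The test uses no information about the variances.

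## Discussion

In the Gaussian model, and for $N\ge5\log n$, these results settle the problem of unknown subclasses up to constant factors. Detecting the subclasses is not necessary for valid inference, and failing to detect them does not justify trial-wise inference. Eq (3) also bears on design. When subclasses are hidden and trial noise dominates, doubling their number halves the detectable squared effect. Doubling the repetitions within them reduces it only by a factor of $\sqrt2$.

Some information about subclass size is indispensable, because a subclass that fills an entire class cannot be distinguished from a class effect. For the validity of the test in Theorem 3, an upper bound on the size is enough.

The results have limitations. The lower bound for hidden subclasses requires $N\ge5\log n$. Without this condition, our upper and lower bounds on $\Delta_{\rm hidden}$ differ by a factor of order at most $\sqrt{\log n}$. The constants are not optimized, and the test in Theorem 3 would need numerical calibration before routine use. That test also relies on Gaussian data with the same covariances in both classes. The test in Theorem 4 avoids these assumptions, but its direct computation takes exponential time. We do not know whether its factor $\sqrt{\log K}$ is necessary, or whether a fast test can offer the same guarantees. Finally, our power results concern centroid-based statistics and do not cover the accuracy of arbitrary classifiers.

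## Materials and methods

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use the following standard results.

- **Hypercontractivity** [16]. Let $h_\nu$ be the orthonormal Hermite polynomials for $\mathcal N(0,I)$. For $p\ge2$, $\|\sum c_\nu h_\nu\|_p^2\le\sum(p-1)^{|\nu|}c_\nu^2$.
- **Gaussian Hölder inequality** [17, Theorem 1]. Let $z_1,\dots,z_K$ be jointly Gaussian, each $\mathcal N(0,I)$, with joint covariance at most $2I$. For $F\ge0$, $\mathbb E\prod_kF(z_k)\le(\mathbb EF(z_1)^2)^{K/2}$.
- **Gaussian isoperimetry** [18]. If a set has standard Gaussian measure at least $1/2$, the points within distance $\rho$ of it have measure at least $1-e^{-\rho^2/2}$.
- **Gaussian matrices** [19]. If $U$ has $m$ independent $\mathcal N(0,\Sigma)$ rows, then $\mathbb E\|U\|^2\lesssim\operatorname{tr}\Sigma+m\|\Sigma\|$.

### Appendix A: Theorem 1 and Corollary 1

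All constants in the proof of Theorem 1 are absolute. We first compare sampling with and without replacement. The argument uses the random ordering from Radhakrishnan's proof of Brégman's theorem [20]. A correction of the same order appears in Barber's inequalities for weighted sums [21]. Han and Niles-Weed [22] bound divergences between permutation mixtures through permanents by other means.

**Lemma 1:** Let $\epsilon=(\sum_{m=1}^n1/m-1)/(n-1)$. Let $f_1,\dots,f_n$ be positive functions on $\{1,\dots,n\}$, each with mean 1 and bounded by $1/(4\epsilon)$. For a uniformly random permutation $\pi$,

$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\left(1+C\epsilon\operatorname{Var}f_i\right).$$

**Proof.** Take any positive functions $g_i$ with mean 1, and fix an ordering of the indices. Let each index $i$ in turn choose one of the remaining values with probability proportional to $g_i$. Then $\sum_\pi\prod_ig_i(\pi(i))/G_i=1$, where $G_i$ is the sum of $g_i$ over the values available to $i$. Averaging over a uniformly random ordering and applying Jensen's inequality gives

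$$\sum_\pi\prod_ig_i(\pi(i))\,e^{-\mathbb E\log G_i}\le1 .$$

Fix $\pi$ and $i$, and put $g=g_i(\pi(i))$. The number $m$ of available values is uniform on $\{1,\dots,n\}$, and

$$\mathbb E[G_i\mid m]=g+\frac{(m-1)(n-g)}{n-1}=m\left(1+\frac{(g-1)(n-m)}{m(n-1)}\right).$$

Hence $\mathbb E\log G_i\le n^{-1}\log n!+\epsilon(g-1)$. With $\psi(x)=xe^{-\epsilon(x-1)}$, we obtain

$$\mathbb E\prod_i\psi(g_i(\pi(i)))\le1. \tag{6}$$

The assumptions imply $\epsilon\le1/4$. On $[0,1/(2\epsilon)]$ we have $\psi'\ge e^{-1/2}/2$ and $-3\epsilon\le\psi''\le0$, and the range of $\psi$ covers $[0,1/(4\epsilon)]$. Its inverse $\varphi$ therefore satisfies $\varphi(1)=1$ and $0\le\varphi''\le C\epsilon$. By Taylor's formula, the mean $\lambda_i$ of $\varphi(f_i)$ lies between $1$ and $1+C\epsilon\operatorname{Var}f_i$. Set $g_i=\varphi(f_i)/\lambda_i$. Since $\lambda_i\ge1$, we have $\psi(g_i)\ge f_i/\lambda_i$, and (6) proves the lemma. ∎

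**Proof of Theorem 1.** Put $\theta=Ndr^2$. We may assume that $\theta$ is below a small absolute constant. The condition $N\ge5\log n$ implies $n\ge5$ and $\epsilon\le\log n/(n-1)\le1/(4K)$.

*Step 1: Removing the class mean.* Within one class, write $S_k=\bar S+\sqrt r\,z_k$. The average $\bar S$ is independent of $z=(z_1,\dots,z_K)$ and has the law of a centroid under $P_1$. Each $z_k$ is standard normal, $\sum_kz_k=0$, and $\operatorname{Cov}(z_k,z_l)=-I/(K-1)$ for $k\ne l$. The joint covariance is thus at most $2I$.

Since the classes are independent, it suffices to show that the law $P$ of $(x_i-\bar S)_{i\le n}$ is within $C\theta^{1/4}$ of $Q=\mathcal N(0,I)^{\otimes n}$.

The Mehler kernel $M_s(z,x)=\sum_\nu s^{|\nu|}h_\nu(z)h_\nu(x)$ is the density of $\mathcal N(sz,(1-s^2)I)$ relative to $\mathcal N(0,I)$. For a fixed reference allocation $k(\cdot)$, we have $dP/dQ=\mathcal L=\mathbb E_z\mathcal L_z$, where

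$$\mathcal L_z=\mathbb E_\pi\prod_iM_{\sqrt r}(z_{k(\pi(i))},x_i).$$

*Step 2: Truncation.* Let $z'$ be an independent copy of $z$, and put $b_\nu=K^{-1}\sum_lh_\nu(z'_l)$. Centering gives $b_\nu=0$ for $|\nu|=1$. For $|\nu|\ge1$,

$$\mathbb Eb_\nu^2=\frac1K\left(1+(K-1)\Big(\frac{-1}{K-1}\Big)^{|\nu|}\right)\le\frac2K .$$

Define

$$\Xi(z')=\sum_{|\nu|\ge1}(2d)^{-|\nu|}\Big(Kb_\nu^2+\frac1K\sum_lh_\nu(z'_l)^2\Big).$$

Then $\mathbb E\,\Xi\le3((1-\frac1{2d})^{-d}-1)\le3$. The event $\Omega=\{\Xi\le\theta^{-1/2}\}$ therefore has probability at least $1-3\sqrt\theta$.

Let $\mathcal L_\Omega=\mathbb E_{z'}[1_\Omega\mathcal L_{z'}]\le\mathcal L$. Orthonormality of the $h_\nu$ gives

$$\int\mathcal L_\Omega^2\,dQ\le\int\mathcal L\,\mathcal L_\Omega\,dQ=\mathbb E_{z'}[1_\Omega J(z')],\qquad J(z')=\mathbb E_z\mathbb E_\pi\prod_iM_r(z_{k(i)},z'_{k(\pi(i))}).$$

*Step 3: Decoupling.* Fix $z'\in\Omega$. For $x\in\mathbb R^d$, define

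$$m(x)=\frac1K\sum_lM_r(x,z'_l),\qquad V=m-1,\qquad D(x)=\frac1K\sum_l\big(M_r(x,z'_l)-1\big)^2.$$

Let $\chi(x)$ be the variance over $l$ of $M_r(x,z'_l)/m(x)$. These ratios have mean 1 and are at most $K\le1/(4\epsilon)$, so $\chi\le K$ and Lemma 1 applies. Put $R=C\epsilon m\chi$, with the constant from the lemma. The lemma and the Gaussian Hölder inequality give

$$J(z')\le\mathbb E_z\prod_k\big(1+V(z_k)+R(z_k)\big)^N\le\left(\mathbb E(1+V+R)^{2N}\right)^{K/2}, \tag{7}$$

where the last expectation is over one standard normal vector.

If $m\ge1/2$, then $m\chi\le2D$. If $m<1/2$, then $\epsilon m\chi\le1/8\le\min(V^2,|V|)$. In both cases,

$$0\le R\lesssim D/K+\min(V^2,|V|). \tag{8}$$

*Step 4: Moments.* We have $V=\sum_{|\nu|\ge2}r^{|\nu|}b_\nu h_\nu$, so $\mathbb EV=0$. Let $2\le p\le2N$ and $\theta\le1/8$. Then $pr^2=(2p\theta/N)/(2d)$ and $4p\theta/N\le1$. Hypercontractivity yields

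$$\|V\|_p\le\frac{2p\theta}{N}\sqrt{\frac\Xi K}\le\frac{2p\sqrt\theta}{N\sqrt K},\qquad \|D\|_p\le\frac1K\sum_l\|M_r(\cdot,z'_l)-1\|_{2p}^2\le\frac{4p\theta}{N}\,\Xi\le\frac{4p\sqrt\theta}{N}.$$

By (8), $\mathbb ER\lesssim\sqrt\theta/n$ and $\|V+R\|_p\lesssim p\sqrt\theta/(N\sqrt K)$. The binomial theorem gives, for small $\theta$,

$$\mathbb E(1+V+R)^{2N}\le1+2N\,\mathbb ER+\sum_{p=2}^{2N}\Big(\frac{2eN}{p}\Big)^p\|V+R\|_p^p\le1+\frac{C\sqrt\theta}{K}.$$

By (7), $J\le1+C\sqrt\theta$ on $\Omega$. Since $\int\mathcal L_\Omega\,dQ\ge1-3\sqrt\theta$, it follows that $\int(\mathcal L_\Omega-1)^2dQ\lesssim\sqrt\theta$. Hence $\int|\mathcal L-1|\,dQ\le3\sqrt\theta+C\theta^{1/4}$. ∎

**Proof of Corollary 1.** Here $\theta=N^{-1/2}\to0$, so every event has the same probability under $P_0$ and $P_1$ up to $o(1)$. Since $P_1$ is a mixture of subclass-free models, (a) follows. Under $P_1$,

$$\|\delta\|^2=\frac{2r\chi_d^2}{K-1}\ge2N^{1/4}\,\frac{\sqrt d}{n}\,\frac{\chi_d^2}{d}.$$

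This exceeds $N^{1/8}\sqrt d/n$ with probability tending to one, uniformly in $d$, which gives (b). ∎

### Appendix B: Theorem 3

We allow unequal subclass sizes of at most $N$. Let $\Gamma$ be the $2n\times2n$ matrix with $\Gamma_{ij}=1$ if $k(i)=k(j)$ and $0$ otherwise. Then $\|\Gamma\|\le N$ and $\|\Gamma\|_F^2\le2nN$. The halves of each class have sizes $m_1=\lfloor n/2\rfloor$ and $m_2=\lceil n/2\rceil$. The variance of an average over splits is at most the average of the variances, so we bound variances for a fixed split.

*Step 1: The statistic $T_1$.* Write $\hat\delta_h=\delta+\zeta_h$. The $\zeta_h$ are centered and jointly Gaussian, each with covariance at most $(2/m_h)(N\Sigma_S+\Sigma_W)$. This matrix has norm $\lesssim u/(K\sqrt d)$.

Let $p_c$ be the probability that two distinct random trials of class $c$ share a subclass, and put $p=p_A+p_B$. Then

$$\mathbb ET_1=\|\delta\|^2+p\tau,\qquad \operatorname{Var}T_1\lesssim u^2/K^2+\|\delta\|^2u/K. \tag{9}$$

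*Step 2: The mean of $T_2$.* Let $X$ be the data matrix and $H_{ch}$ the centering projection on half $h$ of class $c$. Then $D_h=X^\top M_hX$, where $M_h=(H_{Ah}-H_{Bh})/(m_h-1)$. These matrices annihilate the centroids, so we may take $X$ to be centered. They satisfy

$$M_1M_2=0,\qquad \operatorname{tr}M_h=0,\qquad \|M_h\|\lesssim1/n,\qquad |\operatorname{tr}M_h\Gamma|\le\frac{N-1}{m_h-1}\lesssim\frac1K .$$

Put $\tilde q=\operatorname{tr}(M_1\Gamma M_2\Gamma)=(m_1-1)(m_2-1)\|M_1\Gamma M_2\|_F^2$, and let $q$ be its average over splits. Since $\operatorname{Cov}(x_i,x_j)=\Gamma_{ij}\Sigma_S+I_{ij}\Sigma_W$, Wick's formula gives

$$\mathbb E\operatorname{tr}(D_1D_2)=\tilde q\left(\tau^2+\|\Sigma_S\|_F^2\right)+\operatorname{tr}(M_1\Gamma)\operatorname{tr}(M_2\Gamma)\|\Sigma_S\|_F^2. \tag{10}$$

A sample covariance is the average of $\frac12(x_i-x_j)(x_i-x_j)^\top$ over pairs. Applying this to the subclass indicator vectors gives $q=q_A+q_B$, where

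$$q_c=\tfrac14\,\mathbb E(\Gamma_{12}-\Gamma_{14}-\Gamma_{32}+\Gamma_{34})^2=p_c-2\,\mathbb E\Gamma_{12}\Gamma_{14}+\mathbb E\Gamma_{12}\Gamma_{34},$$

and $1,\dots,4$ denote distinct random trials of class $c$. If $p_c=0$, then $q_c=0$. Otherwise let $\bar N\le N$ be the expected size of the subclass of trial 1, given $\Gamma_{12}=1$. Counting pairs gives

$$\frac{q_c}{p_c}=1-\frac{2(\bar N-2)}{n-2}+\frac{n(n-1)p_c-4\bar N+6}{(n-2)(n-3)}=\frac{(n-1)(n-2\bar N+np_c)}{(n-2)(n-3)}.$$

As $n\ge2N$, the ratio $p_c^2/q_c$ is nondecreasing in both $\bar N$ and $p_c$. At the largest values, $\bar N=N$ and $p_c=(N-1)/(n-1)$, it equals $\kappa^2/2$. Consequently

$$p\le\kappa\sqrt q,\quad\text{with equality if all sizes equal }N. \tag{11}$$

Moreover, $q\lesssim p\le2/K$ and $\kappa^2\le4/K$. By (10), $|\mathbb ET_2-q\tau^2|\lesssim u^2/K$.

*Step 3: The variance of $T_2$.* In coordinates,

$$\operatorname{tr}(D_1D_2)=\sum(M_1)_{ij}(M_2)_{kl}\,X_{if}X_{jg}X_{kf}X_{lg}.$$

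By Wick's formula, its variance is a sum over those pairings of the eight Gaussian factors in two copies of this expression that connect the copies. Each pair carries a component $(G,\Sigma)$, equal to $(\Gamma,\Sigma_S)$ or $(I,\Sigma_W)$. There are boundedly many terms. Each is a product of traces over features and traces over trials, and in the latter the matrices $M_h$ and $G$ alternate.

Call a pair *short* if it joins two factors of the same copy that have the same feature index. A short pair forms a feature trace by itself and places $G$ between $M_1$ and $M_2$. The term vanishes if $G=I$. Otherwise the pair contributes the block $Y=\tau M_1\Gamma M_2$ or its transpose, with $\|Y\|_F\lesssim\tau\sqrt{\tilde q}/n$.

All other feature traces contain at least two matrices and are bounded by the product of their Frobenius norms. We therefore attach the factor $\|\Sigma\|_F$ to each pair that is not short. With $v=u+w$, both components satisfy

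$$\|G\|\,\|\Sigma\|_F\le Nu,\qquad \|G\|_F\|\Sigma\|_F\lesssim N\sqrt K\,v .$$

We bound a trial trace with at least two pairs by using Frobenius norms for two of its factors and operator norms for the others. A trial trace with one pair is $\operatorname{tr}(M_hG)$ and contributes $\lesssim u/K$. A connected pairing has at most one short pair in each copy, which leaves three cases.

- *No short pair.* A trace with $j\ge2$ pairs contributes $\lesssim K^{1-j}v^j\le(v/\sqrt K)^j$. The last bound also holds for $j=1$. The term is thus $\lesssim v^4/K^2$.
- *Two short pairs.* There is a single trial trace, with two blocks $Y$ and two matrices $G$. The term is $\lesssim\|Y\|_F^2(Nu)^2\lesssim\tilde q\tau^2u^2/K^2$.
- *One short pair.* The trial traces have the form $\operatorname{tr}(YGMGMG)$ or $\operatorname{tr}(YGMG)\operatorname{tr}(MG)$. Use Frobenius norms for $Y$ and one $G$. In either case the term is $\lesssim\tau\sqrt{\tilde q}\,vu^2K^{-5/2}\le\tilde q\tau^2u^2/K^2+v^4/K^3$.

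Averaging over splits gives $\operatorname{Var}T_2\lesssim(v^4+q\tau^2u^2)/K^2$.

*Step 4: Level and power.* Put $b=\kappa\sqrt q\,\tau$. By Chebyshev's inequality, we can choose $C$ and $C_1$ so that the following bounds hold together with probability at least $1-\min(\alpha,\beta)$:

$$|T_1-\|\delta\|^2-p\tau|\le\frac{\|\delta\|^2}{2}+\frac{Cu}{K},\qquad |\kappa^2T_2-b^2|\le C_1\left(\frac{w^2+u^2}{K^2}+\frac{bu}{K}\right).$$

Inserting the second bound in (4) and taking square roots yields

$$b-\frac{Cu}{K}\le\hat b\le b+\frac{Cu}{K}+C\min\left(\frac wK,\frac{w^2}{K^2b}\right).$$

If $\delta=0$, then (11) gives $T_1\le b+Cu/K\le\hat b+C_2u/K$ for large enough $C_2$. This proves (a). With equal sizes, $b=p\tau\ge\tau/K$, so

$$T_1-\hat b\ge\frac{\|\delta\|^2}{2}-\frac CK\left(u+\min(w,w^2/\tau)\right).$$

This proves (b) for large enough $C_3$. ∎

### Appendix C: Theorem 2

*Upper bounds.* If the allocation is known, use a single split that keeps subclasses whole. Each half contains at least $n/3$ trials of each class, and (9) holds with $p=0$. Hence $\Delta_{\rm known}\lesssim u/K$.

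If it is hidden, Theorem 3 gives $\Delta_{\rm hidden}\lesssim(u+w)/K$. Also, $0\le p\tau\le2d\sigma_S^2/K$. By (9), rejecting when $T_1>(2d\sigma_S^2+Cu)/K$ gives $\Delta_{\rm hidden}\lesssim(u+d\sigma_S^2)/K$. The better of these two tests attains (2).

*Lower bound for known subclasses.* This is the usual argument [12]. Take $\Sigma_S=\sigma_S^2I$, $\Sigma_W=\sigma_W^2I$ and $\mu_A=-\mu_B=\delta/2$. The difference of the class means is sufficient and has law $\mathcal N(\delta,s^2I)$, where $s^2=2u/(K\sqrt d)$.

Give $\delta$ independent coordinates $\pm\sqrt{\Delta/d}$ with equal probabilities. The likelihood ratio then has second moment

$$\cosh^d\!\left(\frac{\Delta}{ds^2}\right)\le\exp\left(\frac{K^2\Delta^2}{8u^2}\right)$$

under the null. For $\Delta=cu/K$ with small $c$, the total variation distance is below $1-\alpha-\beta$. Thus $\Delta_{\rm hidden}\ge\Delta_{\rm known}\gtrsim u/K$.

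*Lower bound for hidden subclasses.* Rescale so that $\sigma_W=1$, and assume $\sigma_S>0$, since otherwise nothing remains to prove. Put $\gamma=(1-\alpha-\beta)/3$ and $r=\min(\sigma_S^2/2,\sqrt{\theta_0/(Nd)})$. Choose $\theta_0<1$ so that the bound in Theorem 1 is at most $\gamma$.

The law $P_0$ is a mixture of admissible null models, so a level-$\alpha$ test rejects under $P_1$ with probability at most $\alpha+\gamma$. The law $P_1$ is also a mixture of admissible models. Under it, $\|\delta\|^2\ge crd/K$ with probability at least $1-\gamma$, for small $c$. Power $1-\beta$ at this separation would give a rejection probability of at least $1-\beta-\gamma>\alpha+\gamma$, which is a contradiction. Hence

$$\Delta_{\rm hidden}\gtrsim rd/K\asymp\min(d\sigma_S^2,w)/K. \qquad ∎$$

### Appendix D: Theorem 4

**Proof of (a) and (c).** The true grouping is one of the candidates. Its p-value is valid by exchangeability, and $p^*$ is at least as large. This proves (a).

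A test with property (a) is valid under every Gaussian null model, whatever its subclass variance. Both lower bounds in Appendix C therefore apply, the second with $r=\sqrt{\theta_0/(Nd)}$. Their alternatives are spherical, which proves (c).

**Proof of (b).** Put $L=\log K$, and let $y\in\{\pm1\}^{2n}$ contain the class labels. Let $Z$ and $B$ be the $2n\times2K$ indicator matrices of the true grouping and of a candidate. A relabeling is $s=B\eta$, where $\eta$ is uniform among the vectors in $\{\pm1\}^{2K}$ with sum zero. We write $\mathbb E_s$ for expectation over relabelings. Since $\mathbb E_s\eta\eta^\top\preceq2I$, we have $\mathbb E_sss^\top\preceq2BB^\top\preceq2NI$.

We show that, with probability at least $1-\beta$, every candidate satisfies $\|X^\top s\|<\|X^\top y\|$ for a fraction at least $1-\alpha$ of its relabelings.

*Step 1: Decomposition.* Let $\Pi=ZZ^\top/N$, and define

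$$a=Z^\top s/N,\qquad s^\circ=(I-\Pi)s,\qquad \ell=\|s^\circ\|^2=2n-N\|a\|^2.$$

The quantity $\ell$ measures how far $s$ cuts through the true subclasses. The centered data can be represented as $\xi=ZU+(I-\Pi)W$. Here $U$ and $W$ are independent, with independent rows from $\mathcal N(0,\Sigma_U)$ and $\mathcal N(0,\Sigma_W)$, and $\Sigma_U=\Sigma_S+\Sigma_W/N$. In particular, $\xi^\top s=NU^\top a+W^\top s^\circ$.

Let $\omega=\langle s,y\rangle/(2n)$, $a_y=Z^\top y/N$ and $E=UU^\top-(\operatorname{tr}\Sigma_U)I$. Define

$$\Phi(s,W)=2N\langle U^\top a,W^\top s^\circ\rangle+\|W^\top s^\circ\|^2-\ell\operatorname{tr}\Sigma_W .$$

Since $X^\top s=n\omega\delta+\xi^\top s$, expanding the squares gives

$$\begin{aligned}\|X^\top y\|^2-\|X^\top s\|^2={}&n^2(1-\omega^2)\|\delta\|^2+2n\langle\delta,\xi^\top y-\omega\xi^\top s\rangle\\&+N^2(a_y^\top Ea_y-a^\top Ea)-\big[\Phi(s,W)-N\tau\ell\big].\end{aligned} \tag{12}$$

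We bound the four terms in turn.

*Step 2: The signal.* We have $\mathbb E_s\omega^2=1/(2K-1)$. If $K\ge1/2+2/\alpha$, then $\omega^2\le1/2$ for all but a fraction $\alpha/2$ of relabelings. For smaller $K$, we have $1-\omega^2\ge2/K$ unless $|\omega|=1$, which has probability $2/\binom{2K}K\le\alpha/2$. In both cases, $1-\omega^2\ge c$ outside a fraction $\alpha/2$.

*Step 3: The linear term.* Put $\lambda=\sigma_S^2+\sigma_W^2$. By Markov's inequality, with probability at least $1-\beta/3$,

$$\langle\delta,\xi^\top y\rangle^2\lesssim nN\lambda\|\delta\|^2,\qquad \|\xi\delta\|^2\lesssim n\lambda\|\delta\|^2 .$$

For every candidate, $\mathbb E_s\langle\delta,\xi^\top s\rangle^2\le2N\|\xi\delta\|^2$. The second term in (12) is therefore $\lesssim n\|\delta\|\sqrt{nN\lambda}$ in absolute value, outside a fraction $\alpha/10$.

*Step 4: The subclass means.* Put $t=\tau+d\sigma_W^2/N\le u\sqrt d$. The assumptions give $\operatorname{tr}\Sigma_U+K\|\Sigma_U\|\le2t$ and $L\le d$. With probability at least $1-\beta/3$,

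$$\max_{k,l}|E_{kl}|\lesssim u\sqrt L,\qquad |a_y^\top Ea_y|\lesssim Ku,\qquad \|U\|^2\lesssim t. \tag{13}$$

These bounds follow from Bernstein's inequality with a union bound, from Chebyshev's inequality, and from the Gaussian matrix bound, respectively. We fix such a $U$.

We have $a=R\eta$ for the doubly stochastic matrix $R=Z^\top B/N$. The entries of $R^\top ER$ are thus also $\lesssim u\sqrt L$ in absolute value. Products of two and of four distinct coordinates of $\eta$ have means $-1/(2K-1)$ and $3/((2K-1)(2K-3))$. It follows that $\mathbb E_s(a^\top Ea)^2\lesssim K^2u^2L$. The third term in (12) is therefore $\lesssim nNu\sqrt L$ in absolute value, outside a fraction $\alpha/10$.

*Step 5: Trial noise, uniformly over candidates.* For fixed $s$, we have $W^\top s^\circ\sim\mathcal N(0,\ell\Sigma_W)$. Using $\sigma_W^2\le Nu/\sqrt d$ and (13),

$$\mathbb E_W\Phi^2\le4N^2\ell\sigma_W^2\|U^\top a\|^2+2\ell^2d\sigma_W^4\lesssim(nNu)^2 .$$

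For a fixed candidate, the Gaussian matrix bound and $d\ge K$ give $\mathbb E\|B^\top(I-\Pi)W\|^2\lesssim Nd\sigma_W^2$. Hence the set of matrices $W_0$ satisfying

$$\mathbb E_s\Phi(s,W_0)^2\le C(nNu)^2,\qquad \|B^\top(I-\Pi)W_0\|^2\le CNd\sigma_W^2 \tag{14}$$

has probability at least $1/2$.

There are at most $K^{2n}$ candidates. Apply isoperimetry with $\rho^2=4nL+2\log(3/\beta)$ to the standard Gaussian matrix that generates $W$. With probability at least $1-\beta/3$, every candidate admits a decomposition $W=W_0+H$ in which $W_0$ satisfies (14) and $\|H\|_F^2\lesssim\sigma_W^2nL$. Put $\xi_0=ZU+(I-\Pi)W_0$. Then

$$\Phi(s,W)-N\tau\ell=\Phi(s,W_0)+\|H^\top s^\circ\|^2+\Psi(s),\qquad \Psi(s)=2\langle\xi_0^\top s,H^\top s^\circ\rangle-N\tau\ell .$$

By (14), $\Phi(s,W_0)\lesssim nNu$ outside a fraction $\alpha/10$. Since $\mathbb E_s\|H^\top s^\circ\|^2\le2N\|H\|_F^2$, the second summand is $\lesssim nN\sigma_W^2L$ outside another such fraction.

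It remains to bound $\Psi$. By (13), (14) and $\|B^\top Z\|\le N$, we have $\|B^\top\xi_0\|^2\lesssim N^2t$. Hence $\mathbb E_s(\xi_0^\top s)(\xi_0^\top s)^\top\preceq CN^2t\,I$.

Let $\mathcal B$ be any set of relabelings with probability at least $\alpha/10$, and put $\bar\ell=\mathbb E_s[\ell\mid\mathcal B]$. For each trial $j$, the Cauchy–Schwarz inequality gives

$$\big\|\mathbb E_s[s_j^\circ\,\xi_0^\top s\mid\mathcal B]\big\|^2\lesssim N^2t\;\mathbb E_s[(s_j^\circ)^2\mid\mathcal B].$$

Summing over $j$ and applying Cauchy–Schwarz again,

$$\begin{aligned}\mathbb E_s[\Psi\mid\mathcal B]&\le CN\|H\|_F\sqrt{t\bar\ell}-N\tau\bar\ell\\&\le\left(CN\|H\|_F\sqrt{\tau\bar\ell}-N\tau\bar\ell\right)+C\|H\|_F\,\sigma_W\sqrt{2nNd}\\&\le C'nN\left(\sigma_W^2L+w\sqrt L\right).\end{aligned}$$

In the last step, the bracket is at most $C^2N\|H\|_F^2/4$ for every value of $\bar\ell$. The relabelings for which $\Psi$ exceeds the final bound must have probability below $\alpha/10$, since otherwise they could serve as $\mathcal B$.

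*Step 6: Conclusion.* The three events concerning the data hold together with probability at least $1-\beta$. For each candidate, the excluded relabelings have total fraction at most $\alpha/2+5\alpha/10=\alpha$. For all other relabelings, (12) is at least

$$cn^2\|\delta\|^2-Cn\|\delta\|\sqrt{nN\lambda}-CnN\left((u+w)\sqrt L+\sigma_W^2L\right).$$

Since $\lambda\le u+\sigma_W^2$, this is positive under (5) with a large enough constant. Hence $p^*\le\alpha$. ∎
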